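\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{A.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{\LARGE \bf On the Equilibria That Centroids Do Not See:\\ Hardness and Universality in Symmetric Games with Few Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a symmetric game with identical interests, Empirical Centroid Fictitious Play (ECFP) learns those Nash equilibria in which players of the same class use the same strategy. For fixed numbers of actions and classes, one can optimize over these equilibria in polynomial time. This paper studies the full set of exact equilibria, to which classical Fictitious Play (FP) converges, when the players are many and the payoffs are given in binary. With two actions, this set is a finite union of cubes, yet it is NP-hard to find its lowest payoff. With three actions, every compact real algebraic set occurs as a union of its components, and deciding whether a symmetric potential game has an equilibrium with average payoff above a threshold is complete for the existential theory of the reals ($\ER$). Finally, in symmetric identical-interests games it is NP-hard with three actions, and $\ER$-hard with four, to distinguish a game whose only equilibrium is optimal from a game having an equilibrium of nearly minimal payoff. Single-class ECFP learns the optimum in all the games of these last two reductions, while it is intractable to decide whether every FP process does.
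\end{abstract}

\section{Introduction}
Learning in a large game is practical only if players can summarize each other's behavior. Fictitious Play (FP) \cite{Brown} asks each player to track every opponent. Empirical Centroid FP (ECFP) \cite{ECFP,SKX} groups interchangeable players into classes and tracks one average per class. In games with identical interests both algorithms converge, under general step sizes and vanishing best-response errors \cite{MS,LC,SKX}. Their limits differ: FP may approach any Nash equilibrium, whereas the centroids of ECFP approach the equilibria that are symmetric within each class.

This paper asks how large that difference is. We consider the setting most favorable to aggregation, in which all players are interchangeable and the number of actions is fixed. Two questions arise:\\
(i) What do the asymmetric equilibria look like?\\
(ii) Can one tell efficiently whether any exist, and how good or bad they are?

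Known results suggest that such games are easy. One can compute a symmetric equilibrium and an optimal correlated equilibrium in polynomial time \cite{PR}, and pure equilibria are easy as well \cite{BFH}; see \cite{Tewolde} for other symmetry groups. Known negative results use one of two resources that are absent here.

The first resource is a growing action set. It underlies the NP-hardness of optimal equilibria \cite{GZ,CS} and of finding an asymmetric equilibrium in a symmetric two-player game \cite{MVY}, as well as the $\ER$-completeness results for symmetric games with three or more players \cite{GMVY,BH}. The second resource is player-specific payoffs. With these, anonymous games with a fixed number of actions are PPAD-hard \cite{CDO}, and have no fully polynomial approximation scheme under the exponential time hypothesis for PPAD \cite{Liu,Settling}. Likewise, Datta's universality theorem \cite{Datta} realizes every real algebraic variety as a set of totally mixed equilibria, using either many actions or many players with different payoffs.

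The main contribution of this paper is to show that neither resource is needed. Optimizing over equilibria is NP-hard already with two actions and identical interests, where an $n$-player game is a list of $n+1$ numbers. With three actions the equilibrium set is universal, and we prove that with two actions it is not. To our knowledge these are the first hardness and universality results for the mixed equilibria of explicitly given symmetric games with a fixed number of actions.

The proofs represent a strategy profile by a polynomial and a game by a linear functional. With two actions this is the classical setting of apolarity \cite{RS}, and the indifference conditions are those of quadrature with multiple nodes \cite{Turan} and of duality for multiple root loci \cite{LS}. The difficulty is that a symmetric game cannot assign roles, so unintended equilibria must be controlled in some other way. Our main tool is a pairing lemma: if the functional is positive on squares, then in every equilibrium the players form identical pairs. Payoffs then become sums of squares. We borrow two further ideas. Anonymous players are recognized by the probabilities they use, as in \cite{DP,CDO}, and an extra action destroys unwanted equilibria, as in \cite{GZ,CS}.

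Section \ref{sec_prelim} fixes notation and reviews ECFP. Section \ref{sec_main} states the results. Section \ref{sec_poly} develops the polynomial representation. Sections \ref{sec_two} and \ref{sec_three} give the constructions with two and three actions. Section \ref{sec_exit} turns them into gap results, and Section \ref{sec_concl} concludes.

\section{Preliminaries}
\label{sec_prelim}
\subsection{Game Theoretic Preliminaries}
There are $n\geq2$ players with the common action set $\{0,\ldots,k-1\}$. Let $\Delta$ be the simplex of mixed strategies. Players randomize independently. The \emph{count vector} records how many players use each action, and its law under $p\in\Delta^n$ is the \emph{count distribution} of $p$. We always assume:
\begin{assumption}\label{a_sym}
The game is symmetric: each player's payoff is the same function of her own action and the count vector of her opponents.
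\end{assumption}
Most of our games also satisfy:
\begin{assumption}\label{a_id}
All players receive the same payoff at every action profile.
\end{assumption}

Call a function on $\Delta^n$ \emph{symmetric multiaffine} if it is affine in each $p_i$ and invariant under permutations of the players. These functions are exactly the mixed utilities $U$ of games satisfying A.\ref{a_sym}--A.\ref{a_id}. We write $U(a,p_{-i})$ for the payoff when player $i$ switches to the action $a$.

In a \emph{symmetric potential game}, player $i$ receives $U(p)+w(p_{-i})$, with $U$ and $w$ symmetric multiaffine. The term $w$ changes the average payoff of the players but not the set $NE$ of Nash equilibria. A profile is an \emph{$\eta$-equilibrium} if every action used with positive probability earns within $\eta$ of a best response. The $j$-th elementary symmetric polynomial is denoted $e_j$.

\subsection{Empirical Centroid Fictitious Play}
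Let $\mathcal C$ be a partition of the players. For $p\in\Delta^n$, the centroid profile $\bar p$ replaces each $p_i$ by the average over the class of $i$. Put $SNE(\mathcal C):=\{p\in NE:p=\bar p\}$. An ECFP process starts anywhere in $\Delta^n$ and satisfies
$$q(t+1)=q(t)+\gamma_t\big(a(t+1)-q(t)\big),$$
where $a_i(t+1)\in\Delta$ is an $\epsilon_t$-best response to $\bar q_{-i}(t)$, $\gamma_t\in[0,1]$, $\gamma_t\to0$, $\sum_t\gamma_t=\infty$ and $\epsilon_t\to0$. The partition into singletons gives FP. Under A.\ref{a_sym}--A.\ref{a_id}, the distance from $\bar q(t)$ to $SNE(\mathcal C)$ tends to zero \cite[Theorem 1]{SKX}.

\subsection{Computational Conventions}
The number $k$ is fixed. A game is given by its table of rational payoffs in binary, which has polynomially many entries in $n$. Hardness for $k$ actions extends to more actions by adding strictly dominated ones.

The class $\ER\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the feasibility of real polynomial equations and inequalities. All our decision problems belong to it, because count distributions can be computed one player at a time with polynomially many auxiliary variables. Feasibility of rational quadratic equations is $\ER$-hard even if a feasible system is promised to have a solution in the unit ball \cite{Schaefer}. After adding a slack variable and the equation of the unit sphere, we may assume that all solutions lie in $[-1,1]^r$.

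In a reduction with input length $L$, the notation $O(\cdot)$ hides a factor of at most $2^{\mathrm{poly}(L)}$. This factor may depend on parameters already fixed, but not on those still to be chosen. Each reduction makes boundedly many successive choices, so every ``sufficiently small'' or ``sufficiently large'' parameter has polynomial bit length.

We use Ostrowski's theorem \cite[Appendix A]{Ostrowski} in the following form. If two monic polynomials of degree $m$ have coefficients bounded by $C\geq1$ and differing by at most $\delta$, then their roots can be matched within distance $8mC\delta^{1/m}$.

\section{Equilibria of Symmetric Games}
\label{sec_main}
A \emph{cube} is a subset of $[0,1]^n$ obtained by fixing some coordinates (possibly all or none) and letting the others range over $[0,1]$.

\begin{theorem}\label{thm_two}
Let $k=2$ and assume A.\ref{a_sym}. Then,\\
(i) $NE$ is a finite union of cubes,\\
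(ii) it is NP-hard to decide whether a game satisfying A.\ref{a_id} has an equilibrium with payoff at most a given number,\\
(iii) it is NP-hard to decide whether a symmetric potential game has an equilibrium with average payoff at least a given number.
\end{theorem}

\begin{theorem}\label{thm_three}
Let $k=3$. Then,\\
(i) for every compact real algebraic set $V$ there are a game satisfying A.\ref{a_sym}--A.\ref{a_id} and a union $E$ of connected components of $NE$ such that $E$ consists of disjoint homeomorphic copies of $V$, differing only by relabeling the players. Moreover, $V$ is mapped onto the count distributions of $E$ by a polynomial map with a linear inverse,\\
(ii) it is $\ER$-complete to decide whether a symmetric potential game has an equilibrium with average payoff at least a given number. The same holds with ``at most''.
\end{theorem}

The count distributions of a cube of positive dimension contain a line segment (see Section \ref{sec_poly}), and a compact algebraic set contains none. Hence with two actions only finite sets $V$ can occur as in Theorem \ref{thm_three}(i).

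\begin{theorem}\label{thm_gap}
Fix a rational $\epsilon\in(0,\frac12)$. Consider games satisfying A.\ref{a_sym}--A.\ref{a_id}, with payoffs in $[0,1]$, whose only symmetric equilibrium is pure and pays $1$. It is NP-hard for $k=3$, and $\ER$-hard for $k=4$, to distinguish the following cases:\\
(a) some asymmetric equilibrium pays at most $\epsilon$,\\
(b) the symmetric equilibrium is the only equilibrium.\\
For symmetric potential games with payoffs in $[0,1]$ and the same values of $k$, it is equally hard to distinguish a game with an equilibrium paying everyone at least $1-\epsilon$ from a game whose only equilibrium pays $\epsilon$.
\end{theorem}

In particular, deciding whether there is a second equilibrium is NP-hard with three actions and $\ER$-complete with four. With two actions this question is easy. Unless an action is strictly dominant, there is a pure equilibrium other than ``all play $0$'' and one other than ``all play $1$''. Either they differ, or they are one asymmetric profile, which can be relabeled.

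These theorems determine how hard it is to certify a learning algorithm. Let $\mathrm{val}(\mathcal C)$ be the infimum of $\liminf_t U(\bar q(t))$ over all ECFP processes with partition $\mathcal C$.

\begin{cor}
Assume A.\ref{a_sym}--A.\ref{a_id}. For fixed numbers of actions and classes, one can decide in polynomial time whether $\mathrm{val}(\mathcal C)\leq\theta$. For FP this is NP-hard if $k\geq2$ and $\ER$-complete if $k\geq4$. For FP with $k\geq3$ and payoffs in $[0,1]$, it is NP-hard to distinguish $\mathrm{val}\leq\epsilon$ from $\mathrm{val}=1$.
\end{cor}
\begin{proof}
Constant play of any $p\in SNE(\mathcal C)$ is an ECFP process. Together with the convergence theorem, this gives $\mathrm{val}(\mathcal C)=\min_{SNE(\mathcal C)}U$. With fixed numbers of actions and classes, the question involves a fixed number of real variables and polynomials of degree at most $n$, so it is decidable in polynomial time \cite{BPR}, as in \cite{PR}. The remaining claims follow from Theorems \ref{thm_two} and \ref{thm_gap}.
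\end{proof}

\section{Two-Action Games as Linear Functionals}
\label{sec_poly}
Let $k=2$, let $x_i$ be the probability that player $i$ uses action $1$, and put
$$P(t):=\prod_{i=1}^n(x_i-t).$$
The coordinates of $P$ in the basis $(1-t)^c(-t)^{n-c}$, $0\leq c\leq n$, form the count distribution. Thus the symmetric multiaffine functions are the functions $U(x)=\Lambda(P)$, where $\Lambda$ is a linear functional on polynomials of degree at most $n$. The \emph{gain} of player $i$, that is, her payoff from action $1$ minus her payoff from action $0$, is
\begin{equation}\label{eq_gain}
h_i=\Lambda\big(P/(x_i-t)\big).
\end{equation}
Gains have this form under A.\ref{a_sym} alone, since they are symmetric multiaffine in the opponents' strategies. A profile is an $\eta$-equilibrium if and only if $h_i\leq\eta$ whenever $x_i<1$, and $h_i\geq-\eta$ whenever $x_i>0$.

\subsection{Pairing}
\begin{lemma}\label{lem_pair}
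Let $n$ be even and let $x_1\leq\cdots\leq x_n$ be an $\eta$-equilibrium of $U=\Lambda(P)$. Put $S:=\prod_{i\ \mathrm{odd}}(x_i-t)$ and $\tilde S:=\prod_{i\ \mathrm{even}}(x_i-t)$. Then
$$\Lambda\big((S-\tilde S)^2\big)\leq2\eta.$$
In particular, if $\Lambda(R^2)>0$ for all nonzero real $R$ of degree less than $n/2$, then $P=S^2$ at every equilibrium.
\end{lemma}
\begin{proof}
Let $z_1<\cdots<z_{2l}$ be the values that occur an odd number of times. After canceling common factors, the roots of $S$ are the $z_j$ with odd $j$ and those of $\tilde S$ are the $z_j$ with even $j$. Because these roots interlace, the partial fraction expansions are
$$\frac{\tilde S}{S}=1+\sum_{j\ \mathrm{odd}}\frac{c_j}{z_j-t},\qquad
\frac{S}{\tilde S}=1-\sum_{j\ \mathrm{even}}\frac{c_j}{z_j-t},$$
with all $c_j>0$. Expanding at infinity shows that the $c_j$ in either sum add up to $\sum_j(z_{2j}-z_{2j-1})\leq1$. Adding the two identities and multiplying by $P=S\tilde S$ gives
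$$(S-\tilde S)^2=\sum_{j\ \mathrm{odd}}\frac{c_jP}{z_j-t}-\sum_{j\ \mathrm{even}}\frac{c_jP}{z_j-t}.$$
Apply $\Lambda$ and \eqref{eq_gain}, noting that $z_j<1$ for odd $j$ and $z_j>0$ for even $j$. The last claim follows since $\deg(S-\tilde S)<n/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_two}(i)}
Take an equilibrium with $a$ players at $0$ and $b$ players at $1$. There are finitely many pure profiles, so assume $n':=n-a-b>0$. Let the mixing players use the distinct values $z_j$ with multiplicities $m_j$. Define
$$\Lambda'(f):=\Lambda\big((-t)^a(1-t)^bf\big),\qquad\deg f<n',$$
and $P':=\prod_j(z_j-t)^{m_j}$. The polynomials $P'/(z_j-t)$ span the multiples of $\prod_j(z_j-t)^{m_j-1}$ of degree less than $n'$, and $\Lambda'$ annihilates them by indifference. Hermite interpolation therefore gives
\begin{equation}\label{eq_rep}
\Lambda'(f)=\sum_j\sum_{l<d_j}c_{jl}f^{(l)}(z_j),\qquad d_j\leq m_j-1.
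\end{equation}
Discard the nodes at which all coefficients vanish, and choose the remaining $d_j$ so that $c_{j,d_j-1}\neq0$. Put $R:=\prod_j(z_j-t)^{d_j}$.

Fix the pure players and $d_j+1$ players at each remaining node, and let the others range over $[0,1]$. We claim that this cube lies in $NE$. Throughout the cube, the gain of each of the $n'$ originally mixing players is $\Lambda'$ applied to a multiple of $R$, so it vanishes. Write the product of their factors as $RW$. The gain of a player fixed at $0$ is
$$\Lambda\big((-t)^{a-1}(1-t)^bRW\big)=W(0)\,\Lambda\big((-t)^{a-1}(1-t)^bR\big),$$
because $t$ divides $W-W(0)$ and $\Lambda'$ annihilates multiples of $R$. Now $W(0)$ is positive at the original equilibrium and nonnegative on the cube, so this gain stays nonpositive. The same argument with $(-1)^{\deg W}W(1)$ handles the players fixed at $1$.

It remains to show that finitely many cubes arise. Fix $a$, $b$ and the orders $d_j$. Regard the right side of \eqref{eq_rep} as a function of $(z,c)$, with distinct nodes and nonzero top coefficients. Its partial derivatives span the functionals $f\mapsto f^{(l)}(z_j)$ with $l\leq d_j$. These are independent, since $\sum_j(d_j+1)\leq n'$. The function is thus an immersion, and the solutions of \eqref{eq_rep} form a discrete semialgebraic set. Such a set is finite. \qed

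\section{Hardness with Two Actions}
\label{sec_two}
An instance of the NP-complete problem \textsc{Subset Sum} consists of positive integers $a_1,\ldots,a_r,T$. It is solvable if $\sum_{j\in J}a_j=T$ for some $J$.

\begin{prop}\label{prop_two}
From such an instance one can compute in polynomial time a two-action game $U$ satisfying A.\ref{a_sym}--A.\ref{a_id} and rationals $\theta$ and $\eta>0$ such that,\\
(a) if the instance is solvable, then some equilibrium has $U\leq\theta$ and two players with $x_i=1$,\\
(b) if an $\eta$-equilibrium has $U\leq\theta+2\eta$, then it is asymmetric and the instance is solvable.
\end{prop}

In the construction, two pairs of players represent each item, and the item is selected when the two pairs merge. One further pair is in equilibrium only if the selected weight is at least $T$, and the payoff increases with the selected weight.

\subsection{The Game}
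Let $n:=4r+4$ and $T_0:=T-\frac12$. Put
$$z_j:=\frac12+\frac{j}{1000\,r\sum_ia_i},\qquad D(t):=(1-t)^2\prod_{j=1}^r(z_j-t)^4,\qquad D_j(t):=\frac{D(t)}{(z_j-t)^4}.$$
For a sufficiently small $\rho>0$, let $U=\Lambda(P)$ with
\begin{equation}\label{eq_measure}
\Lambda(f):=f(1)+\frac{\rho^4T_0}{D(-\frac12)}f(-\tfrac12)+\sum_{j=1}^r\frac{a_j}{2D_j(z_j)}\big(f(z_j-\rho)+f(z_j+\rho)\big).
\end{equation}
This is integration against a positive measure with $n/2$ atoms. In this section $o(1)$ means $O(\rho^{1/n})$. Define
$$\varphi(\sigma):=\frac{T_0\sigma}{T_0+\sigma},\qquad\theta:=\rho^4\varphi(T+\tfrac12),\qquad
f_J(y):=T_0(y+\tfrac12)^2+\sum_{j\in J}a_j(y-z_j)^2.$$
Here $\varphi(\sigma)$ is the minimum over $y$ of $T_0(y+\frac12)^2+\sigma(y-\frac12)^2$. It is increasing, and $\varphi'\geq1/25$ on $[0,T+1]$. Note also that $\sum_ja_j(z_j-\frac12)\leq10^{-3}$.

\subsection{Proof of Proposition \ref{prop_two}}
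Proof of (b): Choose $\eta$ sufficiently small after $\rho$. By Lemma \ref{lem_pair} and interpolation at the atoms, the coefficients of $S-\tilde S$ are at most $2^{\mathrm{poly}(L)}\sqrt\eta$. By Ostrowski's theorem, the profile is then so close to the paired profile with polynomial $S^2$ that
\begin{equation}\label{eq_approx}
\Lambda(S^2)\leq\theta+\rho^5,\qquad
\Lambda\Big(\frac{S^2}{z-t}\Big)\ \begin{cases}\leq\rho^5&\text{if }z<1,\\ \geq-\rho^5&\text{if }z>0,\end{cases}
\end{equation}
for every root $z$ of $S$.

We first locate the roots. By \eqref{eq_approx}, $S=O(\rho^2)$ at $1$ and at the points $z_j\pm\rho$. Divide $S$ by $(t-1)\prod_j((t-z_j)^2-\rho^2)$. The quotient is monic and linear. The remainder interpolates $S$ at these $2r+1$ points, whose Lagrange polynomials have coefficients $O(1/\rho)$, so its coefficients are $O(\rho)$. Ostrowski's theorem now gives
\begin{equation}\label{eq_S}
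S=(w-t)(y-t)\prod_j(z_j+\rho u_j-t)(z_j+\rho u_j'-t),
\end{equation}
where $1-w$, $\rho u_j$ and $\rho u_j'$ are $o(1)$, and $y\in[0,1]$. The atom $-\frac12$ contributes $\rho^4T_0(y+\frac12)^2(1+o(1))$ to $\Lambda(S^2)$. Since $\theta\leq\frac34\rho^4T_0$, we get $y\leq0.4$. Both $y$ and $w$ are coordinates of the original profile, which is therefore asymmetric.

The atom $z_j\pm\rho$ contributes
\begin{equation}\label{eq_contrib}
\rho^4\,\frac{a_j}{2}(y-z_j)^2\,(u_j\mp1)^2(u_j'\mp1)^2\,(1+o(1)).
\end{equation}
Hence $(u_j\mp1)(u_j'\mp1)=O(1)$ for both signs, and so $u_j,u_j'=O(1)$.

Fix $j$ and drop this index from $u_j,u_j'$. In the gain at the root $z_j+\rho u$, the two nearby atoms contribute
$$\rho^3\,\frac{a_j}2(y-z_j)^2\big[(u-1)(u'-1)^2+(u+1)(u'+1)^2+o(1)\big].$$
The other atoms contribute $O(\rho^4)$, since they contribute $O(\rho^4)$ to $\Lambda(S^2)$ and $1/(z_j+\rho u-t)=O(1)$ at each of them. By \eqref{eq_approx}, $u(u'^2+1)+2u'=o(1)$, and the same holds with $u$ and $u'$ exchanged. The sum and difference of these relations are
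$$(u+u')(uu'+3)=o(1),\qquad(u'-u)(uu'+1)=o(1).$$
If $uu'\geq-\frac12$, then $u,u'=o(1)$. Let $J$ be the set of these $j$. Otherwise $|u-u'|>1$, so $uu'=-1+o(1)$ and then $u+u'=o(1)$. In that case \eqref{eq_contrib} is $\rho^4o(1)$.

If $w<1$, the same comparison in the gain at $w$ gives $1-w=O(\rho^4)$. Thus the atom $1$ always contributes $O(\rho^8)$. Altogether,
$$\Lambda(S^2)=\rho^4\big(f_J(y)+o(1)\big),\qquad\Lambda\Big(\frac{S^2}{y-t}\Big)=\rho^4\big(\tfrac12f_J'(y)+o(1)\big).$$
Let $\sigma:=\sum_{j\in J}a_j$. Since $0\leq y<1$, \eqref{eq_approx} gives
$$o(1)\geq f_J'(y)\geq f_J'(0)\geq T_0-\sigma-2\cdot10^{-3},$$
so the integer $\sigma$ is at least $T$. Also $\varphi(\sigma)\leq f_J(y)\leq\varphi(T+\frac12)+o(1)$, so $\sigma\leq T$.

Proof of (a): Let $J$ be a solution. In \eqref{eq_S} fix $w=1$, and minimize $\Lambda(S^2)$ over the box given by $y\in[0,0.4]$, by $u_j=u_j'\in[-1,1]$ for $j\in J$, and by $(u_j,u_j')\in[-2,0]\times[0,2]$ for $j\notin J$. On this box $\rho^{-4}\Lambda(S^2)$ differs by $O(\rho)$ from
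$$T_0(y+\tfrac12)^2+\sum_j\frac{a_j}2(y-z_j)^2\sum_{\pm}(u_j\mp1)^2(u_j'\mp1)^2.$$
This expression is at least $f_J(y)$, with equality when $u_j=0$ for $j\in J$ and $(u_j,u_j')=(-1,1)$ otherwise. It exceeds $f_J(y)$ by at least $1/200$ when some $u_j$ or $u_j'$ is at an endpoint. The quadratic $f_J$ has leading coefficient at least $1$, its minimizer lies in $[1/(8T),0.17]$, and its minimum is at most $\varphi(T)+2\cdot10^{-3}$. For small $\rho$, the minimum of $\Lambda(S^2)$ is therefore attained in the interior of the box and is less than $\theta$.

At this minimizer, the derivative with respect to each variable is a positive multiple of the gain of the players that it moves. These gains therefore vanish. The two players at $1$ have gain $\Lambda(S^2/(1-t))\geq0$, because no atom exceeds $1$. The profile is an equilibrium. \qed

\subsection{Proof of Theorem \ref{thm_two}(ii)--(iii)}
Part (ii) follows from Proposition \ref{prop_two}. By Lemma \ref{lem_welfare} (see appendix), there is a symmetric potential game with the same equilibria whose average payoff is at most $-U$, with equality when two players use action $1$ surely. It has an equilibrium with average payoff at least $-\theta$ if and only if the instance is solvable. \qed

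\section{Universality with Three Actions}
\label{sec_three}
Let $V\subseteq[-1,1]^r$ be the real zero set of a system of quadratic equations. Every compact real algebraic set takes this form after introducing variables for monomials and rescaling. If the equations are not rational, the construction is the same, and the statements about running time are dropped.

Players will take one of two roles. \emph{Carriers} store a point $y\in\R^r$ in their strategies. \emph{Sensors} avoid action $2$, and each pair of them checks one linear condition on the carriers. The game does not determine who takes which role.

\subsection{Encoding a Point}
Put $\nu:=r^2+1$, $N:=3\nu+2$ and $d:=2N$, and define
$$A(s):=\prod_{l=1}^N\Big(s+\frac l{N+1}\Big),\qquad a_y(s):=\lambda\sum_{i=1}^ry_is^i,\qquad b_y(s):=\lambda\sum_{j=1}^ry_js^{rj}.$$
Choose $\lambda>0$ so small that, for all $y\in[-1,1]^r$, both $A+a_y$ and $A+b_y$ change sign across each interval of radius $1/(3N+3)$ centered at a root of $A$. They then have $N$ simple roots in $(-1,0)$, depending continuously on $y$. Set
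$$Q_y(s,t):=(A+a_y)(s)\,(A+b_y)(s-t).$$
Consider any product of the form
\begin{equation}\label{eq_Q}
Q(s,t)=\prod_{i=1}^d(s-\mu_it+\omega_i)=\sum_{l=0}^dq_l(t)s^{d-l},\qquad\mu_i,\omega_i\in\R.
\end{equation}
Lemma \ref{lem_tests} (see appendix) computes an integer $m\geq2$ and numbers $c_{jl}$ such that, with $\tau_j:=j/m$,
\begin{equation}\label{eq_tests}
\sum_{l=0}^dc_{jl}\,q_l(\tau_j)=0\ \text{ for }1\leq j<m\quad\iff\quad Q=Q_y\text{ for some }y\in V.
\end{equation}
Put $\pi(t):=\prod_{j=0}^{m-1}(\tau_j-t)$.

\subsection{The Game}
Let $n:=d+2m$, and write $\beta_i:=p_i(1)$ and $x_i:=p_i(2)$. The polynomial
$$P(s,t):=\prod_{i=1}^n\big(x_is+\beta_i+(2x_i-1)t\big)$$
is the generating function of the count vector evaluated at $(-t,1-t,s+t)$. Hence $P$ and the count distribution are linear functions of each other. Let $P_l(t)$ be the coefficient of $s^{d-l}$ in $P$, and define the symmetric multiaffine functions
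$$F(p):=\sum_{j=0}^{m-1}P_0(\tau_j),\qquad G(p):=\sum_{j=1}^{m-1}\sum_{l=0}^dc_{jl}P_l'(\tau_j).$$
Fix a bound $C_F=O(1)$ on $|F|$.

Lemma \ref{lem_active} (see appendix) supplies $\zeta\in(0,\frac1{100}]$ and a function $H=\sum_{l<d}\gamma_le_l$ of $d-1$ variables. It will make $d$ players indifferent to action $2$ when half of them have $x_i=\frac12$ and half have $x_i=\frac13$. The common utility is
$$U:=U_0+\kappa(F+\varepsilon G),\qquad U_0(x):=\sum_{l<d}\gamma_le_{l+1}(x)-K_0e_{d+1}(x).$$
Write $g_i:=U(2,p_{-i})-U(0,p_{-i})$. The parameters are chosen in the order $K_0,\varepsilon,\kappa,\eta$, with $K_0$ sufficiently large and the others sufficiently small.

Call a profile \emph{split} if $d$ players (the carriers) have $x_i\geq\zeta$ and the other $2m$ players (the sensors) have $x_i=0$. By the choice of $K_0$ and $\kappa$,
\begin{equation}\label{eq_out}
g_i\leq-1\quad\text{whenever $d$ opponents of $i$ have }x_j\geq\zeta.
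\end{equation}
At a split profile $P=X\,Z(t)\,Q(s,t)$. Here $X\geq\zeta^d$ is the product of the carriers' $x_i$, the polynomial $Z=\prod(\beta_i-t)$ runs over the sensors, and $Q$ has the form \eqref{eq_Q} with $\mu_i=1/x_i-2$ and $\omega_i=\beta_i/x_i$. Thus $F+\varepsilon G=\Lambda_p(Z)$, where
$$\Lambda_p(f):=X\sum_jf(\tau_j)+\varepsilon X\sum_{j,l}c_{jl}(fq_l)'(\tau_j)$$
depends only on the carriers. For $\deg R<m$ put $\|R\|^2:=\sum_jR(\tau_j)^2$. By interpolation, the coefficients of $R$ are $O(\|R\|)$. So for small $\varepsilon$,
\begin{equation}\label{eq_pos}
\Lambda_p(R^2)\geq\tfrac12\zeta^d\|R\|^2\qquad(\deg R<m).
\end{equation}

For $y\in V$, let $p(y)$ be the split profile with the following strategies $(\beta_i,x_i)$: two copies of $(\tau_j,0)$ for each $0\leq j<m$; the strategy $(\omega/2,\frac12)$ for each root $-\omega$ of $A+a_y$; and $(\omega/3,\frac13)$ for each root $-\omega$ of $A+b_y$. Roots are listed in increasing order. Let $E$ be the set of all relabelings of these profiles. By unique factorization, $E$ consists of the split profiles with $Z=\pi^2$ and $Q=Q_y$ for some $y\in V$.

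\subsection{Analysis of the Equilibria}
\begin{lemma}\label{lem_target}
Let $p$ be split with $Z=\pi^2$. All sensors are indifferent between actions $0$ and $1$ if and only if $p\in E$. The sensors at $\tau_0=0$ always are. Moreover $E\subseteq NE$, and on $E$ we have $F=0$ and $g_i=0$ for every carrier.
\end{lemma}
\begin{proof}
A sensor at $\tau_j$ gains $\kappa\Lambda_p(\pi^2/(\tau_j-t))$ from action $1$ over action $0$. This polynomial has a simple zero at $\tau_j$ and double zeros at the other nodes. The gain is therefore zero for $j=0$, and is a nonzero multiple of $\sum_lc_{jl}q_l(\tau_j)$ otherwise. The first two claims follow from \eqref{eq_tests}.

On $E$, sensors do not want action $2$, by \eqref{eq_out}. Whatever one carrier plays, $P$ remains divisible by $\pi^2$, so $F=G=0$. Her gain from action $2$ in $U_0$ vanishes by Lemma \ref{lem_active}(a).
\end{proof}

\begin{lemma}\label{lem_split}
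Let $p$ be an $\eta$-equilibrium in which at most $d$ players have $x_i>\eta$, and $x_ig_i\leq\eta$ for all $i$. Then $p$ is split.
\end{lemma}
\begin{proof}
Let $x'\in[0,1]^d$ list the $d$ largest values $x_i$. For the corresponding players, $g_i=H(x'_{-i})+O(\eta+\kappa)$. The payoffs of actions $0$ and $1$ differ by $O(\kappa)$. Hence $x_i<1$ implies $g_i\leq\eta+O(\kappa)$, while $x_i\geq\zeta$ implies $-\eta\leq g_i\leq\eta/\zeta$. For small $\kappa$ and $\eta$, Lemma \ref{lem_active}(b) applies and gives $x'_i\geq\zeta$ for all $i$. By \eqref{eq_out}, the other players have $x_i=0$.
\end{proof}

\begin{lemma}\label{lem_sensor}
Let $p$ be split. Let $W$ be a symmetric multiaffine function of the sensors' values $\beta_i$ with $|W|\leq\eta$. Suppose each sensor best responds, among actions $0$ and $1$, for the utility $U+W$. Then $Z$ is a square and $F(p)\geq0$. If $W=0$ and $F(p)=0$, then $p\in E$.
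\end{lemma}
\begin{proof}
Write $W=\Lambda_W(Z)$. Then $|\Lambda_W(R^2)|=O(\eta)\|R\|^2$ for $\deg R<m$. By \eqref{eq_pos}, the functional $\kappa\Lambda_p+\Lambda_W$ is positive on these squares. Lemma \ref{lem_pair} gives $Z=S^2$, and so $F=X\sum_jS(\tau_j)^2\geq0$. If $F=0$, then $Z=\pi^2$. If also $W=0$, the sensors at $\tau_j\in(0,1)$ are indifferent for $U$, and Lemma \ref{lem_target} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm_three}}
Proof of (ii): Put
$$B:=e_{d+1}(x)+\sum_ix_ig_i,\qquad\Phi:=F+(C_F+1)\eta^{-(d+1)}B.$$
These functions are symmetric multiaffine, since $g_i$ does not depend on $p_i$. Both vanish on $E$. At an equilibrium every term of $B$ is nonnegative. If $B>\eta^{d+1}$, then $\Phi>0$. Otherwise Lemma \ref{lem_split} applies, and then so does Lemma \ref{lem_sensor} with $W=0$. Thus $\Phi\geq0$ on $NE$, with equality exactly on $E$.

Every profile in $E$ has two players who use action $0$ surely. Lemma \ref{lem_welfare} therefore gives a symmetric potential game, with the same equilibria, whose average payoff is zero on $E$ and negative on $NE\setminus E$. It gives another whose average payoff is zero on $E$ and positive on $NE\setminus E$. Since $E$ is nonempty exactly when $V$ is, both problems are $\ER$-hard.

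Proof of (i): The map $y\mapsto p(y)$ is continuous and injective. Its relabeled images are equal or disjoint, because each root stays in its own interval. At $p(y)$ we have $P=6^{-N}\pi^2Q_y$, which is polynomial in $y$. When $Q_y$ is written in the variables $s$ and $s-t$, the coefficient of $(s-t)^N$ is $A+a_y$. So $y$ is a linear function of the count distribution.

The set $E$ is compact, and it remains to show that it is open in $NE$. The set $U(NE)$ is finite: an equilibrium is a critical point of $U$ on the face containing it in its relative interior, and a polynomial has finitely many critical values. Let $p\in NE$ be sufficiently close to $p^0\in E$. Then $U(p)=U(p^0)$. By Lemmas \ref{lem_split} and \ref{lem_sensor}, $p$ is split and $Z=S^2$, where $S=\prod_j(\hat\tau_j-t)$ with $\hat\tau_j$ close to $\tau_j$.

Put $R:=\pi-S$. By Lagrange interpolation, $R$ is a combination of the polynomials $S/(\hat\tau_j-t)$. The term $j=0$ is absent if $\hat\tau_0=0$. All the other terms correspond to indifferent sensors, so $\Lambda_p(SR)=0$. Since $\Lambda_p(\pi^2)=0$, we obtain
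$$\Lambda_p(S^2)=-\Lambda_p(R^2)\leq-\tfrac12\zeta^d\|R\|^2.$$
The carriers use all three actions, so they have $g_i=0$. As $Z-\pi^2=O(\|R\|)$, the gradient of $U_0$ in their variables is $O(\kappa\|R\|)$. By Lemma \ref{lem_active}(a), $x-x^0=O(\kappa\|R\|)$, and hence $U_0(x)-U_0(x^0)=O(\kappa^2\|R\|^2)$. Therefore
$$0=U(p)-U(p^0)\leq\big(O(\kappa^2)-\tfrac12\kappa\zeta^d\big)\|R\|^2.$$
For small $\kappa$ this forces $R=0$. Then $F(p)=0$, and $p\in E$ by Lemma \ref{lem_sensor}. \qed

\section{Adding an Exit Action}
\label{sec_exit}
Let $U$ satisfy A.\ref{a_sym}--A.\ref{a_id}, let $v$ be a symmetric multiaffine function of $n-1$ strategies, and let $C$ bound $|U|$ and $|v|$. Add an action $*$. The common payoff is $U$ if nobody plays $*$. It is $v$, evaluated at the other players' actions, if exactly one player does. It is $(c-1)M$ if $c\geq2$ players do. Here $M>C$ is chosen last and is sufficiently large.

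An equilibrium $p$ of $U$ survives in the extended game if $v(p_{-i})\leq U(p)$ for all $i$. If some player uses $*$ surely, then $*$ is the unique best response of every other player. This gives the \emph{exit equilibrium}, in which all play $*$.

Consider any other equilibrium of the extended game. Let $o_i\in[0,\infty)$ be the odds that player $i$ plays $*$, let $p_i$ be her strategy conditional on not playing it, and put $\sigma_i:=\sum_{j\neq i}o_j$. Divide her payoffs by the probability that no opponent plays $*$. Among the old actions she then maximizes $U+W$, where
$$W(p):=\sum_jo_jv(p_{-j}).$$
So the actions used by $p_i$ are within $2C\sigma_i$ of a best response for $U$. The advantage of $*$ over $p_i$ is
\begin{equation}\label{eq_exit}
D_i=v(p_{-i})-U(p)+\sum_{j\neq i}o_j\big(M-v(p_{-j})\big)+M\sum_{c\geq2}e_c(o_{-i}).
\end{equation}
We have $D_i\leq0$, with equality if $o_i>0$. Consequently
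\begin{equation}\label{eq_exit2}
v(p_{-i})-U(p)+(M-C)\sigma_i\leq0\qquad\text{for all }i.
\end{equation}
In particular $\sigma_i\leq2C/(M-C)$. For large $M$, the profile $p$ is thus an $\eta$-equilibrium of $U$ with $v(p_{-i})\leq U(p)$ for all $i$.

\subsection{Proof of Theorem \ref{thm_gap}}
Three actions: Take the game of Proposition \ref{prop_two} and set
$$v(x_{-i}):=2U(1,x_{-i})-\theta+K\prod_{j\neq i}(1-x_j),$$
where $K\geq0$ is large enough that $v>U$ at the all-zero profile. At the equilibrium of Proposition \ref{prop_two}(a), the product vanishes and $v\leq2U-\theta\leq U$. That equilibrium survives.

Conversely, a non-exit equilibrium yields an $\eta$-equilibrium $x$ with $v(x_{-i})\leq U(x)$ for all $i$. Some $x_i$ must be positive, and for this player $v(x_{-i})\geq2U(x)-2\eta-\theta$. Hence $U(x)\leq\theta+2\eta$. By Proposition \ref{prop_two}(b), $x$ is asymmetric and the instance is solvable.

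Four actions: Take the game of Section \ref{sec_three} and set
$$v(p_{-i}):=U(0,p_{-i})+Kg_i+K'e_{d+1}(x_{-i})+F(2,p_{-i}),$$
choosing $K$, $K'$ and $M$ sufficiently large in that order. On $E$, a carrier has $v=U$ and a sensor has $v-U\leq-K+C_F<0$. So all of $E$ survives.

Conversely, consider a non-exit equilibrium. If $x_i>0$, then $g_i\geq-2C\sigma_i$ and
\begin{equation}\label{eq_exit3}
v(p_{-i})-U(p)\geq-2C\sigma_i+(K-1)g_i+F(2,p_{-i}).
\end{equation}
The left side is nonpositive and $2C\sigma_i\leq\eta$, so the choice of $K$ gives $g_i\leq\eta$. Next, $v\leq U$ and the choice of $K'$ give $e_{d+1}(x_{-i})\leq\eta^{d+1}$ for every $i$. Taking $i$ with the smallest $x_i$ shows that at most $d$ players have $x_j>\eta$. By Lemma \ref{lem_split}, $p$ is split. For large $M$, \eqref{eq_exit2} and \eqref{eq_exit3} give
\begin{equation}\label{eq_exit4}
F(2,p_{-i})+\tfrac12M\sigma_i\leq0\qquad\text{for every carrier }i.
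\end{equation}
Applying this to two carriers yields $\sum_jo_j\leq4C_F/M$. For a sensor, \eqref{eq_out} and \eqref{eq_exit} now give
$$D_i\leq\eta-K+C_F+3M\sigma_i\leq\eta-K+13C_F<0.$$
So sensors never play $*$. It follows that $W$ is symmetric in the sensors, and $|W|\leq\eta$ for large $M$. Lemma \ref{lem_sensor} gives $F(p)\geq0$. For a carrier $F(2,p_{-i})=F(p)/x_i$, so \eqref{eq_exit4} forces $F(p)=0$ and $o=0$. By Lemma \ref{lem_sensor} again, $p\in E$. The non-exit equilibria are therefore exactly the profiles in $E$, all of which are asymmetric.

In both constructions, map the payoff range $[-C,(n-1)M]$ affinely onto $[0,1]$. The exit equilibrium pays $1$, and the surviving equilibria pay at most $\epsilon$ if $M\geq2C/\epsilon$. This proves the first assertion. For the second, multiply all payoffs by $\epsilon$, and give each player a further $1-\epsilon$ whenever none of her opponents plays $*$. The equilibria do not change. \qed

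\section{Conclusions}
\label{sec_concl}
With a fixed number of actions, symmetry makes a game easy to describe and makes its symmetric equilibria easy to compute. The paper showed that this simplicity does not extend to the other equilibria. They are hard to optimize over with two actions and universal with three. Tracking a bounded number of centroids thus does more than save communication, since it restricts learning to equilibria whose quality can be certified efficiently.

The reductions use payoffs with polynomially many bits, and they make no claim about equilibria of constant or inverse-polynomial accuracy, for which the methods of \cite{DKS} are available. The statements about FP concern the worst case over initial conditions and tie-breaking. We do not know whether the constant gap of Theorem \ref{thm_gap} between equilibrium payoffs can be obtained with two actions, or whether its $\ER$-hardness holds with three.

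\section*{Appendix}
\begin{lemma}\label{lem_tests}
An integer $m\geq2$ and numbers $c_{jl}$ satisfying \eqref{eq_tests} for all products \eqref{eq_Q} can be computed in polynomial time.
\end{lemma}
\begin{proof}
Call an identity $\sum_lc_l(t)q_l(t)=0$, with given rational functions $c_l$, a \emph{test}. Constant terms are allowed because $q_0=1$. After clearing denominators, the left side is a polynomial of known degree bound, since $\deg q_l\leq l$. A test is therefore equivalent to its validity at sufficiently many distinct points, and we may give each test its own points $\tau_j$. It suffices to find polynomially many tests of polynomial size.

First, test that $\deg_s(Q-Q_0)<N+\nu$, where $Q_0=A(s)A(s-t)$. Every $Q_y$ passes. These tests fix $q_1,\ldots,q_4$, and hence $e_1(\mu),\ldots,e_4(\mu)$. So $\sum_i\mu_i^2(\mu_i-1)^2=0$ and $\sum_i\mu_i=N$. It follows that
$$Q=(A+a)(s)\,(A+b)(s-t)$$
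with $\deg a,\deg b<N$. Suppose that $l:=\max(\deg a,\deg b)$ exceeds $\nu$. The coefficients of $s^{N+l}$ and $ts^{N+l-1}$ in $Q-Q_0$ are $a_l+b_l$ and $-(Na_l+lb_l)$, where $a_l,b_l$ are the coefficients of $s^l$ in $a,b$. Both must vanish, which is impossible as $l<N$. Thus $\deg a,\deg b\leq\nu$.

Second, consider the $\R(t)$-linear map
$$(f_1,f_2,f_3)\mapsto f_1A(s-t)+f_2A(s)+f_3,\qquad\deg_sf_1,\deg_sf_2\leq\nu,\quad\deg_sf_3\leq2\nu.$$
We claim it is injective. Otherwise take a nonzero element of the kernel and clear denominators. Pass to the homogeneous part of total degree $N+\max(\deg f_1,\deg f_2)$ in $(s,t)$, and set $t=1$. This gives
$$\hat f_1\,(s-1)^N=-\hat f_2\,s^N-\hat f_3$$
with the same bounds on degrees in $s$ and $(\hat f_1,\hat f_2)\neq0$. The right side has at most $3\nu+2=N$ monomials. By Descartes' rule of signs, it cannot have a root of multiplicity $N$ at $1$ unless it is zero. So $\hat f_1=0$, and then $\hat f_2=0$ because $N>2\nu$, a contradiction.

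Cramer's rule gives a left inverse over $\mathbb Q(t)$ in polynomial time. Applied to $Q-Q_0$, it returns $a(s)$, $b(s-t)$ and $a(s)b(s-t)$. The coefficients of $a$ and $b$ are therefore $\mathbb Q(t)$-linear functions of the $q_l$. So we can test that $a=a_y$ and $b=b_y$ for a common $y\in\R^r$.

Third, we now have
$$a(s)b(s-t)=\lambda^2\sum_{i,j=1}^ry_iy_j\,s^i(s-t)^{rj}.$$
The polynomials $s^i(s-t)^{rj}$ have distinct degrees in $s$. Hence each product $y_iy_j$ is also a $\mathbb Q(t)$-linear function of the $q_l$, and each quadratic equation defining $V$ is a test.
\end{proof}

\begin{lemma}\label{lem_active}
Let $d=2N$ with $N\geq4$. In time polynomial in $d$ one can compute $\zeta\in(0,\frac1{100}]$ and a symmetric multiaffine function $H$ of $d-1$ variables such that, for $x\in[0,1]^d$,\\
(a) if $N$ coordinates equal $\frac12$ and $N$ equal $\frac13$, then $(H(x_{-i}))_i$ vanishes and its Jacobian has an inverse of norm at most $2^{\mathrm{poly}(d)}$,\\
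(b) if $H(x_{-i})\leq\zeta^d$ for all $i$, and $H(x_{-i})\geq-\zeta^d$ whenever $x_i\geq\zeta$, then $x_i\geq\zeta$ for all $i$.
\end{lemma}
\begin{proof}
Let $\xi_i$ be the affine function of $1/(x_i+\zeta)$ that equals $-1$ at $x_i=\frac12$ and $1$ at $x_i=\frac13$. Then $\xi_i\geq-4$ on $[0,1]$, and $\xi_i\geq1/(2\zeta)$ when $x_i<\zeta$. Put
$$\tilde H_i:=e_2(\xi_{-i})+N-1,\qquad H(x_{-i}):=\tilde H_i\prod_{j\neq i}(x_j+\zeta).$$
This is multiaffine because $(x_j+\zeta)\xi_j$ is affine in $x_j$.

At the point in (a), $\sum_j\xi_j=0$ and $e_2(\xi_{-i})=(1-(d-1))/2=1-N$. Also $\partial\tilde H_i/\partial\xi_j=-\xi_i-\xi_j$ for $j\neq i$. This Jacobian is block diagonal with blocks $\pm2(\mathbf 1\mathbf 1^{\top}-I)$ of order $N$, so it is invertible. Passing to $H$ and $x$ only rescales its rows and columns.

For (b), the hypotheses give $\tilde H_i\leq1$ for all $i$, and $|\tilde H_i|\leq1$ when $x_i\geq\zeta$. In this paragraph the implied constants are absolute, and $\zeta$ is a small constant times $d^{-7}$. Order the players so that $\xi_1\geq\cdots\geq\xi_d$, and suppose $x_1<\zeta$. If $\xi_2\geq4d^2$, then $e_2(\xi_{-d})\geq\xi_1\xi_2-4d^2\xi_1\geq0$, so $\tilde H_d>1$. Hence $|\xi_i|\leq4d^2$ and $x_i\geq\zeta$ for all $i\geq2$. Put $\Sigma:=\sum_{j\geq2}\xi_j$. For $i\geq2$ we have $\tilde H_i=\xi_1(\Sigma-\xi_i)+O(d^6)$, so $\Sigma-\xi_i=O(d^6\zeta)$. Summing over $i\geq2$ gives $\Sigma=O(d^6\zeta)$, and thus $\xi_i=O(d^6\zeta)$. Then $\tilde H_1=N-1+O(d^{14}\zeta^2)>1$, a contradiction.
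\end{proof}

\begin{lemma}\label{lem_welfare}
Let $U$ and $\Phi$ be symmetric multiaffine, let $a$ be an action, and let $\varsigma\in\{-1,1\}$. One can compute in polynomial time a symmetric potential game with payoffs $U(p)+w(p_{-i})$ whose average payoff is $\varsigma(\Phi+R)$. Here $R\geq0$, and $R=0$ whenever two players use $a$ surely.
\end{lemma}
\begin{proof}
Use the probabilities of the actions other than $a$ as coordinates, and put $z_i:=1-p_i(a)$. Let $\Psi_n$ be the homogeneous part of degree $n$ of $\Psi:=\Phi-\varsigma U$. If $C$ bounds its coefficients, then $|\Psi_n|\leq C\prod_iz_i\leq Ce_{n-1}(z)$. So $R:=Ce_{n-1}(z)-\Psi_n$ has the required properties. The function $\Psi+R$ is a sum of homogeneous parts $\Theta_j$ of degrees $j<n$. A monomial of degree $j$ omits $n-j$ players, so $\sum_i\Theta_j(a,p_{-i})=(n-j)\Theta_j(p)$. Put
$$w(p_{-i}):=\varsigma\sum_{j<n}\frac{n}{n-j}\,\Theta_j(a,p_{-i}).$$
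The average payoff is $U+\varsigma(\Psi+R)=\varsigma(\Phi+R)$. The coefficients of all these functions are indexed by count vectors, so the computation takes polynomial time.
\end{proof}

\end{document}
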